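# A variance lower bound for Dirichlet moment estimators and the limits of score adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this study, we determine how far the advantage of the score-adjusted estimator (SA) of the $k$ Dirichlet shape parameters over moment estimation extends. We first give an explicit lower bound for the asymptotic covariance matrix of every smooth, Fisher-consistent function of the sample moments up to a given order $d\ge2$, and a closed-form estimator that attains it. We then compare SA componentwise with this bound. For $d=2$ and $k\ge3$, SA beats the bound whenever all parameters are at least $1$ if and only if $k\le7$. For $k\ge8$, we find the exact threshold that replaces $1$. It is the root of an explicit equation and exceeds $(k-1)(k-8)/5$ by an amount between $3/2$ and $5/3$. Nevertheless, when $k\ge3$ and all parameters are at least $1$, the componentwise efficiency of SA relative to the second-order bound exceeds $4/5$, which is the best dimension-free constant. Finally, for $d\ge3$ no finite threshold exists in any dimension, including the beta case.

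## 1 Introduction

The likelihood equations of the Dirichlet distribution have no explicit solution, so closed-form estimators of its shape parameters are widely used. The usual moment estimator (M1) treats each coordinate separately (Minka 2000). Tamae et al. (2020) proposed the score-adjusted estimator (SA) for the beta distribution, and Oikonomidis and Trevezas (2025) extended it to $k$ coordinates. Chang et al. (2023) reached full efficiency through a likelihood-based correction, which needs logarithmic moments and polygamma functions.

Oikonomidis and Trevezas (2026) introduced a pooled moment estimator (M2), related to one of Ng et al. (2011), and compared the three estimators by their componentwise asymptotic variances. They proved that SA beats M1 for every beta distribution, that M2 beats M1 for $k\ge3$, and that SA beats M2 in every dimension once all parameters are at least $1$. These results leave open how much M2 can itself be improved, and whether SA is superior to moment estimation or only to these two ways of performing it.

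In this study, we compare SA with all smooth moment estimators of order $d$ at once. Let $c_{k,d}$ be the infimum of the numbers $c$ such that SA beats all of them, in every component, whenever all parameters are at least $c$. We prove that

$$
c_{k,2}\le1\quad(3\le k\le7),\qquad c_{k,2}=\xi_k\quad(k\ge8),\qquad c_{k,d}=+\infty\quad(k\ge2,\ d\ge3),
$$

where $\xi_k\sim k^2/5$ is the root of an explicit equation. Thus, the dimension-free theorem of Oikonomidis and Trevezas (2026) extends to all second-order estimators up to dimension seven, and no further.

The lower bound behind these comparisons rests on a classical principle: the information in a set of moments is obtained by projecting the score onto their span (Fintushal 1975; Hansen 1982; Jarrett 1984). Carron (2014) computed this projection for the beta distribution with Jacobi polynomials. We extend the computation to the simplex, and our main contribution is the sharp comparison with SA. The idea of building counterexamples by letting some parameters diverge is taken from Oikonomidis and Trevezas (2026, Lemma 3).

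Section 2 fixes the notation. Section 3 derives the lower bound. Section 4 compares it with SA when all parameters are at least $1$, and Section 5 studies the thresholds. Section 6 concludes, and the Appendix contains two elementary lemmas.

## 2 Background

Let $\mathbf X\sim\mathcal D_k(\boldsymbol\alpha)$, $k\ge2$, have density proportional to $\prod_i x_i^{\alpha_i-1}$ on the open simplex. Throughout,

$$
t=\sum_{j=1}^k\alpha_j,\qquad n=k-1,\qquad \omega_j=\frac{t-\alpha_j}{nt},\qquad g(x)=x\psi_1(x)-1,
$$

where $\psi_1$ is the trigamma function. The weights $\omega_j$ sum to one. We write $(x)_m=x(x+1)\cdots(x+m-1)$, and a bar denotes the mean over a random sample of size $N$. All asymptotic variances refer to $N\to\infty$ with $k$ and $\boldsymbol\alpha$ fixed. We use two standard facts (Ng et al. 2011): $X_i\sim\mathrm{Beta}(\alpha_i,t-\alpha_i)$, and $X_i$ is independent of $(X_j/(1-X_i))_{j\ne i}$.

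**Definition 1.** Let $h$ be a finite vector of polynomials of degree at most $d$ in $x_1,\dots,x_k$, and let $e_h(\boldsymbol\alpha)=\mathbb E\,h(\mathbf X)$. Let $F$ be continuously differentiable on a neighborhood of $e_h(\mathbb R_+^k)$, with $F(e_h(\boldsymbol\alpha))=\boldsymbol\alpha$ for all $\boldsymbol\alpha$. Then $F(\overline{h(\mathbf X)})$ is a *moment estimator of order $d$*. The class of these estimators is denoted by $\mathcal M_d$.

Mixed moments are allowed. By the delta method, such an estimator exists with probability tending to one and is asymptotically normal. Its asymptotic covariance matrix is $\mathbb E(\boldsymbol\phi\boldsymbol\phi^\top)$, where $\boldsymbol\phi=\nabla F(e_h)\{h(\mathbf X)-e_h\}$ is its influence function.

The estimators M2 and SA are, respectively,

$$
\widehat\alpha_i=\frac{\big(1-\sum_j\overline{X_j^2}\big)\overline{X_i}}{\sum_j\big(\overline{X_j^2}-\overline{X_j}^{\,2}\big)},\qquad
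\breve\alpha_i=\frac{n\overline{X_i}}{\sum_j\big(\overline{X_j\ln X_j}-\overline{X_j}\;\overline{\ln X_j}\big)}.
$$

Both M1 and M2 belong to $\mathcal M_2$. The next formula is equation (4) of Oikonomidis and Trevezas (2026), rewritten using $\sum_j\alpha_j(t-\alpha_j)\psi_1(\alpha_j)=nt\{1+\sum_j\omega_jg(\alpha_j)\}$.

**Proposition 1.** The asymptotic variance $\tau_i^2$ of $\breve\alpha_i$ satisfies

$$
\frac{n\tau_i^2}{\alpha_i^2}=2+\frac t{t+1}\Big\{\sum_{j=1}^k\omega_jg(\alpha_j)+\frac{n-2}{\alpha_i}\Big\}.\tag{1}
$$

## 3 A lower bound for moment estimators

For $d\ge2$, define the symmetric matrix $\mathbf J^{(d)}$ by

$$
J^{(d)}_{ii}=\sum_{m=1}^d\kappa_m\frac{(t-\alpha_i)_m}{(\alpha_i)_m},\qquad
J^{(d)}_{ij}=\sum_{m=1}^d(-1)^m\kappa_m\quad(i\ne j),\qquad
\kappa_m=\frac{(m-1)!\,(t+2m-1)}{m\,(t+m-1)\,(t)_m}.\tag{2}
$$

**Theorem 1.** Let $k,d\ge2$. The matrix $\mathbf J^{(d)}$ is positive definite, and every estimator in $\mathcal M_d$ has asymptotic covariance matrix $\succeq\mathbf C^{(d)}:=(\mathbf J^{(d)})^{-1}$. Equality holds at every $\boldsymbol\alpha$ for an estimator $\mathrm{OM}_d\in\mathcal M_d$ that is a rational function of the marginal moments $\overline{X_i^m}$, $i\le k$, $m\le d$.

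*Proof.* The score has components $U_i=\ln X_i-\mathbb E\ln X_i$. Let $\pi_i$ be the $L^2$ projection of $U_i$ onto the polynomials of degree at most $d$ in $X_i$ alone. If $P$ is a polynomial of degree at most $d$ in $\mathbf X$, the independence property shows that $\mathbb E(P\mid X_i)$ is a polynomial of degree at most $d$ in $X_i$. Hence

$$
\mathbb E(U_iP)=\mathbb E(\pi_iP).\tag{3}
$$

The same property shows that $\mathbb E(U_j\mid X_i)-\ln(1-X_i)$ is constant for $j\ne i$.

Put $a=\alpha_i$ and $b=t-a$, and let $f$ be the density of $X_i$. The Jacobi polynomial $R_m=f^{-1}\{x^m(1-x)^mf\}^{(m)}$ has leading coefficient $(-1)^m(t+m-1)_m$. Integration by parts gives

$$
\mathbb E\{\varphi(X_i)R_m(X_i)\}=(-1)^m\,\mathbb E\{X_i^m(1-X_i)^m\varphi^{(m)}(X_i)\}
$$

when $\varphi$ is a polynomial, $\ln x$ or $\ln(1-x)$, since the boundary terms vanish. Thus, the $R_m$ are orthogonal and, for $m\ge1$ and $j\ne i$,

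$$
\mathbb ER_m^2=\frac{m!\,(t+m-1)_m(a)_m(b)_m}{(t)_{2m}},\quad
\mathbb E(U_iR_m)=-\frac{(m-1)!\,(b)_m}{(t)_m},\quad
\mathbb E(U_jR_m)=(-1)^{m+1}\frac{(m-1)!\,(a)_m}{(t)_m}.
$$

Since $\pi_i=\sum_{m=1}^dR_m\,\mathbb E(U_iR_m)/\mathbb ER_m^2$, these identities and (3) give $\mathbb E(\boldsymbol\pi\boldsymbol\pi^\top)=\mathbb E(\boldsymbol\pi\mathbf U^\top)=\mathbf J^{(d)}$.

Now take an estimator in $\mathcal M_d$. Differentiating $F(e_h(\boldsymbol\alpha))=\boldsymbol\alpha$ gives $\mathbb E(\boldsymbol\phi\mathbf U^\top)=\mathbf I$, so $\mathbb E(\boldsymbol\phi\boldsymbol\pi^\top)=\mathbf I$ by (3). Applied to M2, this shows that $\mathbf J^{(d)}$ is nonsingular. In general, it gives

$$
\mathbb E(\boldsymbol\phi\boldsymbol\phi^\top)-\mathbf C^{(d)}=\mathbb E\big\{(\boldsymbol\phi-\mathbf C^{(d)}\boldsymbol\pi)(\boldsymbol\phi-\mathbf C^{(d)}\boldsymbol\pi)^\top\big\}\succeq0.
$$

Finally, define $\mathrm{OM}_d$ by the usual one-step construction,

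$$
\widehat{\boldsymbol\alpha}+\mathbf C^{(d)}(\widehat{\boldsymbol\alpha})\,\overline{\boldsymbol\pi(\mathbf X;\widehat{\boldsymbol\alpha})}.
$$

It has the stated form and belongs to $\mathcal M_d$, because $\mathbb E\boldsymbol\pi=\mathbf 0$. Differentiating this last identity gives $\mathbb E(\partial\boldsymbol\pi/\partial\boldsymbol\alpha)=-\mathbf J^{(d)}$. If $\widehat{\boldsymbol\phi}$ is the influence function of M2, that of $\mathrm{OM}_d$ is therefore $\widehat{\boldsymbol\phi}+\mathbf C^{(d)}(\boldsymbol\pi-\mathbf J^{(d)}\widehat{\boldsymbol\phi})=\mathbf C^{(d)}\boldsymbol\pi$. ∎

We write $\mathbf C=\mathbf C^{(2)}$. To make this matrix explicit, let

$$
D(x)=2(t-1)x+3t+1,\qquad q(x)=\frac{x(x+1)}{D(x)},\qquad S=\sum_{j=1}^k\frac{\alpha_j(t-\alpha_j)}{D(\alpha_j)}.
$$

The affine function $D$ is positive on $[0,t]$, since $D(0)>0$ and $D(t)=2t^2+t+1$.

**Proposition 2.** We have $\mathbf C=\operatorname{diag}(\mathbf r)+\mathbf r\mathbf r^\top/\Delta$, where

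$$
r_i=\frac{2t(t+1)}{t+2}\,q(\alpha_i),\qquad \Delta=\frac{2t(t+1)(t+3)}{(t+2)D(t)}\,S.\tag{4}
$$

*Proof.* Substituting $\kappa_1=(t+1)/t^2$ and $\kappa_2=(t+3)/\{2t(t+1)^2\}$ in (2) gives

$$
\mathbf J^{(2)}=\operatorname{diag}(1/r_i)-v\mathbf 1\mathbf 1^\top,\qquad \frac1v=\frac{2t(t+1)}{t+2}\,q(t).
$$

The Sherman–Morrison formula gives the stated inverse with $\Delta=1/v-\sum_jr_j$. Since $(t+1)D(x)-(x+1)D(t)=(t+3)(t-x)$, we have $q(t)-\sum_jq(\alpha_j)=(t+3)S/D(t)$, and (4) follows. ∎

**Remark 1.** The coefficient of $X_i^2$ in $\pi_i$, for $d=2$, is $-(t+2)(t+3)/\{2\alpha_i(\alpha_i+1)\}$, and M2 matches the first moments. Hence, the $i$-th component of $\mathrm{OM}_2$ is

$$
\widehat\alpha_i-q(\widehat\alpha_i)\Big\{(t+3)\delta_i+\frac{D(t)}S\sum_jq(\widehat\alpha_j)\delta_j\Big\},\qquad
\delta_i=\frac{t(t+1)\overline{X_i^2}}{\widehat\alpha_i(\widehat\alpha_i+1)}-1,
$$

with $t,q,D,S$ evaluated at $\widehat{\boldsymbol\alpha}$. It uses exactly the same statistics as M1 and M2.

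By Theorem 1, $\mathrm{OM}_2$ is at least as efficient as M1 and M2 for every linear combination of the parameters. The gain can be large.

**Corollary 1.** Let $k\ge3$, and let $w_1^2$ be the asymptotic variance of $\widehat\alpha_1$. Then $\sup_{\boldsymbol\alpha}w_1^2/C_{11}\ge k-1$.

*Proof.* Take $\boldsymbol\alpha=(L,L,a,\dots,a)$ and let $L\to\infty$. Then $w_1^2/L^2\to2$ (Oikonomidis and Trevezas 2026, proof of Lemma 3). By (4), $r_1/L\to1$ and $\Delta\to\frac12+(k-2)a/(2a+3)$. Thus, $w_1^2/C_{11}\to1+2(k-2)a/(2a+3)$, which tends to $k-1$ as $a\to\infty$. ∎

## 4 Asymptotic efficiency comparison for parameters at least one

Let $k\ge3$ and $\boldsymbol\alpha\in[1,\infty)^k$, so that $t\ge k\ge3$. Fix $i$, write $a=\alpha_i$, and set

$$
\Phi=\frac{n(C_{ii}-\tau_i^2)}{a^2},\qquad
\varepsilon=\frac{4(t-a)+2}{t(t+1)},\qquad
\mu=\frac{2a+2}{2a+3+\varepsilon},
$$

$$
\theta=\frac{3t+1}{2(t-1)},\qquad
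\lambda=\frac{2t+4}{2t-1},\qquad
\chi_z(x)=\frac{2z^2\lambda\theta}{x+\theta}-\frac t{t+1}\,g(x).
$$

Note that $0<\varepsilon\le4/(t+1)$. The next lemma separates the contributions of the coordinates.

**Lemma 1.** For every $z>0$,

$$
\Phi\ge\Big(\frac na+4z\Big)\mu-2z^2-2-\frac{t(n-2)}{(t+1)a}-\frac{10z^2}{2t-1}+\sum_{j=1}^k\omega_j\chi_z(\alpha_j).\tag{5}
$$

*Proof.* Since $(t+2)D(a)=(2a+3+\varepsilon)t(t+1)$, we have $r_i=a\mu$. Let $H=\sum_j\omega_j\theta/(\alpha_j+\theta)$. From $D(x)=2(t-1)(x+\theta)$ we obtain $S=nt(1-H)/\{2(t-1)\}$, so

$$
\Delta=\frac{n(1-H)}2\cdot\frac{2t^2(t+1)(t+3)}{(t-1)(t+2)D(t)}\le\frac{n(1-H)}2\,\lambda .
$$

The inequality is equivalent to $2t^3-2t^2-4t-4\ge0$, which holds for $t\ge3$. Therefore,

$$
\frac{nC_{ii}}{a^2}\ge\frac{n\mu}a+\frac{2\mu^2}{\lambda(1-H)}\ge\frac{n\mu}a+4z\mu-2z^2\lambda(1-H).
$$

Subtracting (1) and using $2\lambda=2+10/(2t-1)$ gives (5). ∎

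**Theorem 2.** Let $k\ge3$ and $\boldsymbol\alpha\in[1,\infty)^k$. Then, for every $i$,

$$
\tau_i^2-C_{ii}<\frac{(k-7)_+}{k-1}\cdot\frac{\alpha_i}{2\alpha_i+3}.
$$

In particular, if $3\le k\le7$, SA has strictly smaller componentwise asymptotic variances than every estimator in $\mathcal M_2$.

*Proof.* We must show that $\Phi+(k-7)_+/\{a(2a+3)\}>0$. For $z=1$, inequality (5) reads $\Phi\ge A(n)+B$, where

$$
A(x)=\Big(\frac xa+4\Big)\mu-4-\frac{t(x-2)}{(t+1)a},\qquad B=\sum_j\omega_j\chi_1(\alpha_j)-\frac{10}{2t-1}.
$$

The function $A$ is affine, with slope

$$
\frac1a\Big(\frac1{t+1}-\frac{1+\varepsilon}{2a+3+\varepsilon}\Big)\ge-\frac1{a(2a+3)},
$$

because $\varepsilon/(2a+3)<1/(t+1)$. With $p=\min(k,7)$, it therefore suffices to prove that $A(p-1)+B>0$.

Since $a\varepsilon\le(t+\frac12)^2/\{t(t+1)\}=1+1/\{4t(t+1)\}$,

$$
A(2)=\frac{4(1-a\varepsilon)}{a(2a+3+\varepsilon)}\ge-\frac1{5t(t+1)}\ge-\frac1{15(t+1)}.
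$$

Moreover,

$$
A(6)=\frac4a\Big\{\frac1{t+1}-\frac{(a+1)\varepsilon}{2a+3+\varepsilon}\Big\}\ge-\frac{4(2a+1)}{a(2a+3)(t+1)}\ge-\frac{12}{5(t+1)}.
$$

Linear interpolation gives

$$
(t+1)A(p-1)\ge-\frac{7-p}{60}-\frac{3(p-3)}5.\tag{6}
$$

For $B$, note that $\sum_j\omega_j\alpha_j=(t^2-\sum_j\alpha_j^2)/(nt)\le t/k\le t/p$. Lemma 4(i) of the Appendix and Jensen's inequality yield

$$
B\ge\frac1{2t-1}\Big(\frac{4t+30}{t/p+3}-10\Big)=\frac{(4p-10)t}{(2t-1)(t+3p)}\ge\frac{4p-10}{7(t+1)}.\tag{7}
$$

The last step uses $6p\le5t+7$, which follows from $p\le t$ and $p\le7$. By (6) and (7), $(t+1)\{A(p-1)+B\}$ is bounded below by an affine function of $p$. This function equals $\frac27-\frac1{15}>0$ at $p=3$ and $\frac{18}7-\frac{12}5>0$ at $p=7$, which proves the result. ∎

All the sharpness statements below come from a single family of parameter vectors. Define

$$
\rho_2(a)=\frac{2a(a+1)}{2a+3},\qquad \rho_3(a)=\frac{6a(a+1)(a+2)}{6a^2+21a+22}.
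$$

**Lemma 2.** Let $k\ge2$, $a>0$, $d\in\{2,3\}$ and $\boldsymbol\alpha_L=(a,L,\dots,L)$. As $L\to\infty$,

$$
\tau_1^2\to a+\frac{2a(a-1)}n+\frac{a^2g(a)}{n^2},\qquad
C^{(d)}_{11}\to\rho_d(a)+\frac{\rho_d(a)^2}{(n-1)/2+a-\rho_d(a)}.
$$

*Proof.* The first limit follows from (1), since $\omega_1\to1/n$ and $g(L)\to0$. By (4), $r_1\to\rho_2(a)$ and

$$
\Delta\to\frac{n-1}2+\frac a{2a+3}=\frac{n-1}2+a-\rho_2(a),
$$

which settles $d=2$.

The matrix $\mathbf J^{(3)}$ has the same form as $\mathbf J^{(2)}$, with $v$ increased by $\kappa_3\sim2/(3t^3)$ and $1/r_j$ increased by $\kappa_3\{(t-\alpha_j)_3/(\alpha_j)_3+1\}$. For $j\ge2$, the increments are $O(L^{-3})$, while $1/v$ and $r_j$ are of order $L$. Hence, $1/v$ and $r_2,\dots,r_k$ change by $O(1/L)$. The new value of $1/r_1$ tends to $1/\rho_2(a)+2/\{3(a)_3\}=1/\rho_3(a)$. The Sherman–Morrison formula completes the proof. ∎

**Corollary 2.** For $k\ge3$ and $\boldsymbol\alpha\in[1,\infty)^k$, we have $C_{ii}/\tau_i^2>4/5$ for every $i$. No larger constant is valid in all dimensions.

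*Proof.* For the inequality, only $k\ge8$ needs an argument. Since $g>0$ and $2a>(n-2)/(t+1)$, formula (1) gives $\tau_i^2>(n-2)a/n$. Theorem 2 then gives $1-C_{ii}/\tau_i^2<1/(2a+3)\le1/5$. In Lemma 2 with $a=1$ and $d=2$, the two limits tend to $1$ and $4/5$, respectively, as $k\to\infty$. ∎

**Remark 2.** A reversal does not need extreme parameters. For the uniform distribution $\boldsymbol\alpha=\mathbf 1_{12}$, formulas (1) and (4) give $C_{ii}\approx0.9851<0.9912\approx\tau_i^2$ for every $i$. At the same point, SA dominates M2 in the matrix order (Oikonomidis and Trevezas 2026, Theorem 3).

## 5 The uniform threshold

By Theorem 1, the threshold described in the Introduction is

$$
c_{k,d}=\inf\big\{c>0:\ \tau_i^2<C^{(d)}_{ii}\text{ for all }i\text{ and all }\boldsymbol\alpha\in[c,\infty)^k\big\},
$$

with $\inf\emptyset=+\infty$. Theorem 2 shows that $c_{k,2}\le1$ for $3\le k\le7$.

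### 5.1 Moments of order two

Define

$$
f_k(x)=6x-n(n-6)+\frac{2(n-3)^2x}{n(2x+3)-3}-x(2x+3)g(x),\qquad x>0.
$$

**Theorem 3.** Let $k\ge8$. The function $f_k$ has a unique positive zero $\xi_k$, and

$$
\frac32<\xi_k-\frac{(k-1)(k-8)}5<\frac53.\tag{8}
$$

(i) If $0<a<\xi_k$, then $C_{11}<\tau_1^2$ at $(a,L,\dots,L)$ for all sufficiently large $L$.

(ii) If $\boldsymbol\alpha\in[3/2,\infty)^k$ and $\alpha_i\ge\xi_k$, then $\tau_i^2<C_{ii}$.

Consequently, $c_{k,2}=\xi_k$.

*Proof.* We first locate the zero. By Lemma 3 of the Appendix, $G(x)=xg(x)$ is decreasing and less than $1$, so $(2x+3)G(x)$ has derivative less than $2$. The fraction in $f_k$ is increasing. Thus, $f_k$ is strictly increasing. With $y=2x+3$ and $K=n(n-7)$, it can be written as

$$
f_k(x)=5x-K-\frac{15}2+\frac{3(6x-K-6)}{ny-3}-y\Big\{G(x)-\frac12\Big\}.
$$

For $x\ge3/2$, Lemma 3 gives $\frac13<y\{G(x)-\frac12\}<\frac23$. At $x=K/5+3/2$, we have $6x-K-6=y/2$ and $y\ge6$, so

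$$
f_k(x)<\frac{3}{2(n-3/y)}-\frac13\le\frac3{13}-\frac13<0.
$$

At $x=K/5+5/3$, we have $6x-K-6>0$, so $f_k(x)>\frac56-\frac23>0$. This proves existence, uniqueness and (8).

For (i), put $\mu_0=(2a+2)/(2a+3)$ and $h_0=3/(2a+3)$. By Lemma 2, the limit of $n(C_{11}-\tau_1^2)/a^2$ along $\boldsymbol\alpha_L$ is

$$
\Phi_\infty(a)=\frac{n\mu_0}a+\frac{2\mu_0^2}{1-h_0/n}-2-\frac{g(a)}n-\frac{n-2}a=\frac{f_k(a)}{na(2a+3)}.\tag{9}
$$

The second equality follows by expanding the square of $n(2a+2)=\{n(2a+3)-3\}-(n-3)$. The limit is negative for $a<\xi_k$, which proves (i).

For (ii), let $a=\alpha_i\ge\xi_k$ and note that $t\ge12$. Since $\Phi_\infty(a)\ge0$, it suffices to prove that $\Phi>\Phi_\infty(a)$. We apply Lemma 1 with the value of $z$ that makes it exact in the limit,

$$
z=\frac{\mu_0}{1-h_0/n}=\frac{2a+2}{2a+3-3/n}\le1.
$$

If $n=7$, then $a>3/2$ and $z>35/39>8/9$. If $n\ge8$, then $a>3$ by (8), and $z>\mu_0>8/9$. Thus, $z^2>64/81$ in all cases.

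Put $\chi^0=2z^2h_0-g(a)$. The choice of $z$ turns (9) into

$$
\Phi_\infty(a)=\Big(\frac na+4z\Big)\mu_0-2z^2-2-\frac{n-2}a+\frac{\chi^0}n.
$$

Subtracting this from (5) gives

$$
\Phi-\Phi_\infty(a)\ge T_1+T_2+T_3-\frac{10z^2}{2t-1},\tag{10}
$$

where

$$
T_1=\frac{n-2}{a(t+1)}-\Big(\frac na+4z\Big)(\mu_0-\mu),\qquad
T_2=\omega_i\chi_z(a)-\frac{\chi^0}n,\qquad
T_3=\sum_{j\ne i}\omega_j\chi_z(\alpha_j).
$$

For the first term,

$$
0\le\mu_0-\mu\le\frac{8(a+1)}{(2a+3)^2(t+1)}\le\frac2{(a+2)(t+1)}.
$$

Using $z\le1$, $n\ge7$ and $a\ge3/2$, we obtain

$$
(t+1)T_1\ge\frac{(n-10)a-4}{a(a+2)}\ge-\frac2a-\frac1{a+2}\ge-\frac{34}{21}\ge-\frac{21}{10}z^2.\tag{11}
$$

For the second term, $\chi_z(a)\ge\chi^0$, because $\lambda>1$, $\theta>3/2$ and $g>0$. Also, $\omega_i=1/n-a/(nt)$ and $a\chi^0\le3z^2$. Hence

$$
T_2\ge-\frac{3z^2}{nt}\ge-\frac{z^2}{2(t+1)}.\tag{12}
$$

For the third term, apply Jensen's inequality to the convex function $x\mapsto(t-x)/(x+\theta)$ and the $n$ parameters other than $\alpha_i$. Since $n\ge7$ and $\theta\le37/22<12/7$,

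$$
\sum_{j\ne i}\frac{\omega_j}{\alpha_j+\theta}\ge\frac{(n-1)t+a}{t(t-a+n\theta)}\ge\frac{n-1}{t-\frac32+n\theta}\ge\frac6{t-\frac32+7\theta}\ge\frac{12}{2t+21}.
$$

Lemma 4(ii) of the Appendix now gives

$$
T_3\ge\frac{12z^2}{2t+21}\Big(\frac{13}9+\frac{23}{2t-1}\Big).\tag{13}
$$

Substitute (11)–(13) in (10), and write $u=2t-1\ge23$. Then

$$
\frac{\Phi-\Phi_\infty(a)}{z^2}\ge\frac{12}{u+22}\Big(\frac{13}9+\frac{23}u\Big)-\frac{10}u-\frac{26}{5(u+3)}=\frac{32u^2-546u+2520}{15u(u+3)(u+22)}>0.
$$

This proves (ii). Since $\xi_k>3/2$, statements (i) and (ii) give $c_{k,2}=\xi_k$. ∎

**Remark 3.** By (8), the threshold exceeds $1.5$ for $k=8$, $47$ for $k=20$, and $1823$ for $k=100$. The corresponding threshold against M2 alone never exceeds $1$.

### 5.2 Moments of higher order

**Theorem 4.** Let $k\ge2$. For every $c>0$, there is $\boldsymbol\alpha\in[c,\infty)^k$ at which $C^{(3)}_{11}<\tau_1^2$. Consequently, $c_{k,d}=+\infty$ for every $d\ge3$.

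*Proof.* As $a\to\infty$,

$$
a-\rho_3(a)=\frac{a(3a+10)}{6a^2+21a+22}=\frac12-\frac1{12a}+O(a^{-2}),\qquad a^2g(a)=\frac a2+O(1),
$$

where the second expansion follows from Lemma 3. In particular, $\rho_3(a)^2=a^2-a+O(1)$. For fixed $k$, Lemma 2 therefore gives

$$
\lim_{L\to\infty}\big(C^{(3)}_{11}-\tau_1^2\big)=\frac a{3n^2}-\frac a{2n^2}+O(1)=-\frac a{6n^2}+O(1).
$$

Choose $a\ge c$ so that this limit is negative, and then choose $L\ge c$ sufficiently large. The last assertion follows from $\mathcal M_3\subseteq\mathcal M_d$. ∎

In particular, the uniform superiority of SA in the beta case (Oikonomidis and Trevezas 2026, Theorem 1) is lost once the competitor may use the third moment, even if only large parameters are considered.

## 6 Concluding remarks

We obtained the optimal asymptotic covariance matrix for smooth moment estimators of each order and used it to delimit the componentwise advantage of SA. For $k\ge3$ and parameters at least $1$, SA beats all second-order estimators throughout that region exactly when $k\le7$, and its relative efficiency there always exceeds $4/5$. From dimension eight onward, the sharp threshold is $\xi_k$, which grows quadratically. Against third-order estimators there is no finite threshold.

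Two questions remain open here. For $3\le k\le7$, we have bounded $c_{k,2}$ by $1$ but have not found its value. We also do not know whether the factor $k-1$ in Corollary 1 is the largest possible gain over M2.

## Appendix

The first lemma collects classical properties of the trigamma function, with a short proof for completeness.

**Lemma 3.** The function $G(x)=xg(x)$ is decreasing on $(0,\infty)$, takes values in $(\frac12,1)$, and satisfies

$$
\frac1{6x}-\frac1{30x^3}<G(x)-\frac12<\frac1{6x}.
$$

*Proof.* The function $\zeta(s)=s/(1-e^{-s})=\frac s2+\frac s2\coth\frac s2$ is strictly convex, with $\zeta(0)=1$, $\zeta'(0)=\frac12$ and $\zeta'(\infty)=1$. Integrating $\psi_1(x)=\int_0^\infty\zeta(s)e^{-xs}ds$ by parts twice gives

$$
G(x)=\frac12+\int_0^\infty\zeta''(s)e^{-xs}\,ds,
$$

which proves the first two assertions. Next, the function $V(x)=x^{-1}+\frac12x^{-2}+\frac16x^{-3}$ satisfies

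$$
0<V(x)-V(x+1)-\frac1{x^2}=\frac1{6x^3(x+1)^3}<\frac1{30}\Big\{\frac1{x^5}-\frac1{(x+1)^5}\Big\}.
$$

Summing over $x,x+1,\dots$ gives $0<V(x)-\psi_1(x)<1/(30x^5)$, as required. ∎

**Lemma 4.** Let $t\ge3$, and let $\theta,\lambda,\chi_z$ be as in Section 4.

(i) For $x\ge1$,
$$
\chi_1(x)\ge\frac{4t+30}{(2t-1)(x+3)}.
$$

(ii) For $x\ge3/2$ and $z\ge8/9$,
$$
\chi_z(x)\ge\frac{z^2}{x+\theta}\Big(\frac{13}9+\frac{23}{2t-1}\Big).
$$

*Proof.* Put $\Lambda=2\lambda\theta$ and $\eta=2t/\{3(t+1)\}$. Then

$$
(2t-1)\Lambda=6t+20+\frac{24}{t-1},\qquad (2t-1)\eta=\frac{4t}3-2+\frac2{t+1}.
$$

For (i), Lemma 3 gives $g(x)\le2/(3x)$. Since $\theta\le5/2$ and $x+\theta\le(1+\theta)x$,

$$
(x+3)\chi_1(x)\ge\Lambda-\eta+\frac1x\Big\{\frac{\Lambda(3-\theta)}{1+\theta}-3\eta\Big\}.
$$

The right-hand side is affine in $1/x\in(0,1]$, so it suffices to check the two endpoints. At $1/x=0$, the arithmetic–geometric mean inequality gives

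$$
(2t-1)(\Lambda-\eta)-(4t+30)=\frac{2(t-1)}3+\frac{24}{t-1}-\frac{22}3-\frac2{t+1}\ge8-\frac{22}3-\frac12>0.
$$

At $x=1$,

$$
(2t-1)\Big(\frac{4\Lambda}{1+\theta}-4\eta\Big)\ge\frac{8(2t+4)(3t+1)}{5t-1}-\frac{16t}3+6\ge\frac{48t}5+24-\frac{16t}3+6>4t+30.
$$

For (ii), Lemma 3 gives $g(x)\le11/(18x)\le7z^2/(9x)$. Furthermore,

$$
\frac1x\le\frac{1+2\theta/3}{x+\theta},\qquad \frac t{t+1}\Big(1+\frac{2\theta}3\Big)=\frac{2t(3t-1)}{3(t^2-1)}\le2.
$$

Hence, $\chi_z(x)\ge z^2(\Lambda-\frac{14}9)/(x+\theta)$, and the result follows from $\Lambda\ge3+23/(2t-1)$. ∎
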